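\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Loc}{\operatorname{Loc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\transpose}{\mathsf{T}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Polynomial-Time Identification of Malicious Agents at Optimal
  Connectivity:\\ A Weight Perturbation Approach}
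\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In a linear consensus network with connectivity $2k+1$ and generic
  weights, an agent that knows the weights can identify $k$ malicious
  agents from the values broadcast by its neighbors. The known
  procedures with this guarantee search over the candidate sets of $k$
  agents. This work shows that an arbitrarily small change of the
  weights removes the search. First, from any rational consensus
  matrix on a $(2k+1)$-connected directed graph with $n$ vertices, we
  compute in expected polynomial time an arbitrarily close consensus
  matrix with the same graph and the same consensus value. Second, we
  give a deterministic algorithm by which every agent, knowing this
  design, recovers the initial state and identifies the misbehaving
  agents with a delay of $O(kn)$ steps, in time polynomial in $n$,
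  $k$, and the bit length of the data. The at most $k$ misbehaving
  agents may collude, know the design, and inject arbitrary signals,
  while the protocol remains a scalar time-invariant linear iteration.
  Third, under bounded noise no well-behaving agent is accused, and
  the estimation error and the identification threshold are at most
  $\gamma$ times the noise bound, whatever the size of the attack. The
  gain $\gamma$ is very large but has polynomially many bits; on some
  networks every procedure has exponential gain. Fourth, we treat
  state and output attacks on structured linear systems with free
  diagonal entries: if some realization allows the state to be
  recovered under $k$ attacks, then a dense set of realizations allows
  it in polynomial time.
\end{abstract}

\section{Introduction}
Linear iterations are among the simplest means by which a network of
agents can agree on a value. Each agent stores one number, broadcasts
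it, and replaces it with a weighted average of its own number and the
ones it receives. A single agent that disregards this rule can steer
the whole network. It is therefore important to know whether the other
agents can find out who is misbehaving, and can undo the damage, from
the values that they receive anyway.

If computation is free, the answer depends on the connectivity of the
network, as it does for Byzantine agreement \cite{Dolev}. Pasqualetti,
Bicchi, and Bullo \cite{PBB} and Sundaram and Hadjicostis \cite{SH}
show that a vertex cut of $2k$ agents prevents the identification of
$k$ malicious agents, and that connectivity $2k+1$ suffices for almost
all weights. Both works rely on enumeration. In the Complete
Identification algorithm of \cite{PBB}, each agent runs a bank of
residual generators whose size grows like $\binom{n-1}{k}$. The
authors point out that this cost rules out large networks, and they
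propose a cheaper procedure for weakly coupled clusters and inputs of
suitable magnitude.

Later work has dealt with this cost in three ways. A first line of
research changes the protocol. Agents may relay values along many
paths \cite{Dolev,KNV}, which requires routing and additional
messages. They may also discard extreme values \cite{LZKS}, which
requires a graph property stronger than connectivity and gives up the
nominal consensus value. A second line keeps the dynamics and relaxes
or accelerates the search. Attack identification is NP-hard for
general linear systems, and its $\ell_1$ relaxation \cite{FTD} can
fail for one attacker in a consensus network of eight agents
\cite{PDB}. Satisfiability solvers are exact but come with no
polynomial bound \cite{SSDT}; see also the recent survey
\cite[Section 6.6]{Survey}. A third line restricts the attack to the
sensors, where polynomial time is achievable if each eigenvalue has
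geometric multiplicity one \cite{MMST}. That method decomposes the
measurements along the modes of the system, and does not cover an
attacker that acts on the dynamics. To our knowledge, it was not known
whether every $(2k+1)$-connected graph carries even one linear
iteration in which $k$ malicious agents can be identified in
polynomial time.

We prove that such iterations exist, and that they are dense among the
consensus matrices of the graph. Our main result is
Theorem~\ref{thm:main}. Any rational consensus matrix with a
$(2k+1)$-connected graph, for instance one optimized for speed, has an
arbitrarily small and efficiently computable perturbation under which
every agent identifies $k$ misbehaving agents and recovers the network
state in polynomial time. The degree of the polynomial does not depend
on $k$. The graph and the consensus value are preserved, no message is
added, and nothing is hidden from the attackers. The result covers
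bounded noise and rounding errors, with a gain that does not depend on
the attack. Theorem~\ref{thm:structured} extends it to every sparsity
pattern with free diagonal for which estimation under $k$ state and
output attacks is possible at all.

The perturbed matrix has the form $A_0+\theta_1M_1+\theta_2M_2$, where
the columns of $M_1$ and $M_2$ are words of a Reed--Solomon code. An
observer looks for parity checks that are satisfied by its
measurements and that are polynomials, with small integer
coefficients, in the time shift and in $\theta_1,\theta_2$. Lattice
reduction finds a space containing all of them, without a guess of the
misbehaving set. Being polynomials, the checks can then be evaluated
at parameter values that the network never uses. There is a projective
line of such values on which the time shift and $A_0$ disappear and
only the code is left. We show that an attack cannot be invisible on
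the whole line, so that a classical decoder locates it.

Several ingredients come from earlier work. Parity checks for fault
detection go back to \cite{CW}, and our error location step is a
standard one \cite{Pellikaan}. To fit the code to the graph we use the
GM-MDS theorem, conjectured in \cite{DSY} and proved in
\cite{Lovett,YH}. Reed--Solomon codes with prescribed supports were
applied to simple multiple access networks in \cite{HHYD}, and the
link between connectivity and graph-patterned matrices of large corank
appears in \cite{LSS}. Polynomial relations are recovered from
numerical data by lattice reduction in \cite{KLL}, and lattice
reduction is applied to regression with random design and discrete
unknowns in \cite{GKZ}. Looking for relations over a smaller ring of
scalars is also the principle of rank-metric network codes \cite{SKK},
in which the source encodes its data. In our problem the initial state
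is not encoded, and the attack is a real signal chosen with knowledge
of the weights.

The result is a statement about complexity, and it has limits. It
applies to the perturbed matrix and not to the nominal one, and the
perturbation need not preserve symmetry. As in \cite{SH} and in the
Complete Identification algorithm, observers know the whole model.
Finally, the perturbation is exponentially small and our polynomial
bounds on time and precision have high degree, so we do not claim that
the algorithm is practical.

Section~\ref{sec:notation} collects the tools, and
Section~\ref{sec:model} describes the network model.
Section~\ref{sec:design} constructs the perturbation.
Section~\ref{sec:checks} studies parity checks, and
Section~\ref{sec:algorithm} contains the algorithm and the main
theorem. Section~\ref{sec:structured} treats structured systems. An
example and a conclusion follow in Sections~\ref{sec:example}
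and~\ref{sec:conclusion}.

\section{Notation and preliminary concepts}\label{sec:notation}
Let $e_i$ be the $i$-th canonical vector and $\one$ the vector of all
ones. For an index set $S$, let $B_S$ be the matrix with columns
$e_i$, $i\in S$, and let $x_S=B_S^\transpose x$. The time shift is
$(\sigma x)(t)=x(t+1)$. A \emph{form} is a homogeneous polynomial,
possibly zero. For a polynomial vector $v$, the sum of the absolute
values of all its coefficients is $\|v\|_1$.

Running times count bit operations. The \emph{size} of a rational
number, matrix, or polynomial is the length of its binary description,
where a polynomial is described by all its coefficients up to its
degree. We write $\poly(\lambda)$ for a quantity bounded by
$\lambda^c$, with $c$ an absolute constant and $\lambda\ge2$. A
solution of a consistent rational linear system, and a basis of the
integer vectors in the kernel of a rational matrix, can be computed in
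polynomial time \cite{Schrijver}. By interpolation, so can
determinants, adjugates, and resultants of polynomials in at most four
variables. In particular, these objects have polynomial size. We also
use the Schwartz--Zippel lemma: a nonzero polynomial of degree $e$
vanishes with probability at most $e/N$ at a point with independent
coordinates uniform in $\until{N}$ \cite{Schwartz}.

\begin{theorem}[GM-MDS {\cite[Theorem 1.7]{Lovett}, \cite{YH}}]
  \label{thm:gmmds}
  Let $\Omega_1,\dots,\Omega_q$ be sets of indeterminates, each of
  cardinality $\kappa-1$, such that
  $|I|+|\bigcap_{i\in I}\Omega_i|\le\kappa$ for every nonempty
  $I\subseteq\until{q}$. Then the $q$ polynomials
  $\prod_{\alpha\in\Omega_i}(\xi-\alpha)$ in $\xi$ are linearly
  independent over the field of rational functions in the
  indeterminates.
\end{theorem}
The theorem is stated in \cite{Lovett} over finite fields. It holds
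over $\rat$ because a minor that is nonzero modulo a prime is nonzero.

\begin{lemma}[Short lattice vectors \cite{LLL}]\label{lem:lll}
  Given a basis of a rational lattice of rank at most $\nu$ and a
  rational $R>0$, one can compute in polynomial time at most $\nu$
  lattice vectors of Euclidean norm at most $2^\nu R$ whose span
  contains every lattice vector of norm at most $R$.
\end{lemma}
\begin{proof}
  Compute a reduced basis $\ell_1,\ell_2,\dots$ with Gram--Schmidt
  vectors $\ell_i^*$. It satisfies
  $\|\ell_j\|^2\le2^{i-1}\|\ell_i^*\|^2$ for $j\le i$ \cite{LLL}.
  Return $\ell_1,\dots,\ell_\rho$, where $\rho$ is the last index with
  $\|\ell_\rho^*\|\le R$, or zero if there is none. A lattice vector
  whose last nonzero coordinate has index $i>\rho$ has norm at least
  $\|\ell_i^*\|>R$.
\end{proof}

For $M_1,M_2\in\complex^{n\times m}$, call the pencil
$M(s)=s_1M_1+s_2M_2$ \emph{injective} if it has rank $m$ at every
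nonzero $s\in\complex^2$.

\begin{lemma}[Injective pencils]\label{lem:kronecker}
  The pencil $M(s)$ is injective if and only if the linear map
  $\ell\mapsto\ell M(s)$, from row vectors of forms of degree $m-1$ in
  $s$ to row vectors of forms of degree $m$, is onto. For a rational
  injective pencil one can compute in polynomial time $m\times n$
  matrices $L_1,L_2$ of rational forms of degree $m-1$ with
  \begin{align}\label{eq:L}
    L_aM(s)=s_a^mI,\qquad a=1,2.
  \end{align}
\end{lemma}
\begin{proof}
  If the map is onto, then \eqref{eq:L} is a consistent linear system,
  and it implies injectivity. Conversely, the Kronecker form of an
  injective pencil is a direct sum of bidiagonal blocks of dimension
  $(e+1)\times e$, with $0\le e\le m$ \cite[Chapter XII]{Gantmacher}.
  The left kernel of such a block consists of the multiples of one
  vector of forms of degree $e$. The image of the map for this block
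  has therefore dimension $(e+1)m-(m-e)=e(m+1)$, which is the
  dimension of its codomain.
\end{proof}

\section{Consensus networks with misbehaving agents and noise}
\label{sec:model}
A \emph{consensus matrix} $A\in\real^{n\times n}$ is row stochastic
and primitive. Its graph has vertex set $V=\until{n}$ and an edge from
$i$ to $l\ne i$ whenever $A_{li}\ne0$; in this case $i$ is a neighbor
of $l$. Self-weights are not counted as edges. The iteration
$x(t+1)=Ax(t)$ converges to $\one\pi x(0)$, where $\pi$ is the
positive row vector with $\pi A=\pi$ and $\pi\one=1$.

Throughout the paper $k\ge1$. The graph is \emph{$(2k+1)$-connected}
if $n\ge2k+2$ and it remains strongly connected when at most $2k$
vertices are removed. Every agent $j$ then has at least $2k+1$
neighbors. We fix a set $N_j$ of exactly $2k+1$ of them, whose values
$j$ will use for identification, and we let $C_j=B_{N_j}^\transpose$.

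We adopt the model of \cite{PBB}, with the addition of noise:
\begin{align}\label{eq:network}
  x(t+1)=Ax(t)+u(t)+w(t),\qquad y_j(t)=C_jx(t)+\eta_j(t).
\end{align}
Given a horizon $T$, the \emph{misbehaving set} $K$ consists of the
agents $i$ with $u_i(t)\ne0$ for some $0\le t<T$. We assume
$|K|\le k$. Apart from this, $x(0)$ and $u$ are arbitrary and real.
Notice that in \eqref{eq:network} a misbehaving agent sends one value
to all the agents that listen to it. The noises satisfy
$\|w(t)\|_\infty\le\delta$ and $\|\eta_j(t)\|_\infty\le\delta$ for a
known rational $\delta\ge0$. The measurements given to an algorithm
are rational, and any error made in rounding them is part of $\eta_j$.

\begin{definition}[Identification with gain $\gamma$]\label{def:id}
  A procedure \emph{identifies $k$ agents with delay $T$ and gain
    $\gamma$} if, for every such trajectory, it computes from $\delta$
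  and $y_j(0),\dots,y_j(T)$ a set $S$ and a vector $\hat x$ such that
  \begin{align}\label{eq:guarantee}
    \{i:|u_i(0)|>\gamma\delta\}\subseteq S\subseteq K,\qquad
    \|\hat x-x(0)\|_\infty\le\gamma\delta.
  \end{align}
\end{definition}

Since $x(0)$ is arbitrary, such a procedure can be run on every window
$t,\dots,t+T$. For $\delta=0$ it returns each state exactly, and it
names each misbehaving agent at most $T$ steps after its first
deviation.

It is convenient to eliminate the measured states. Let
$U_j=V\setminus N_j$ and $m=n-2k-1$. Substituting
$x=B_{U_j}x_{U_j}+B_{N_j}(y_j-\eta_j)$ into \eqref{eq:network} gives
\begin{align}\label{eq:descriptor}
  E\chi(t+1)-F\chi(t)=d(t)+u(t)+\omega(t),\qquad 0\le t<T,
\end{align}
where $\chi=x_{U_j}$ and
\begin{align}\label{eq:reduction}
  E=B_{U_j},\quad F=AB_{U_j},\quad d=-(\sigma I-A)B_{N_j}y_j,\quad
  \omega=w+(\sigma I-A)B_{N_j}\eta_j.
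\end{align}
The matrices $E$ and $F$ are $n\times m$, the signal $d$ is known to
agent $j$, and $\|\omega(t)\|_\infty\le3\delta$.

\begin{remark}[The attacker chooses the code]
  Let $g$ be supported on $K$, and let $\zeta$ be a real number that
  is not an eigenvalue of $A$. The input $u(t)=\zeta^tg$ and the
  initial state $(\zeta I-A)^{-1}g$ produce
  $y_j(t)=\zeta^tC_j(\zeta I-A)^{-1}g$. Identification thus includes
  the recovery of a $k$-sparse vector from $2k+1$ equations, for a
  family of matrices indexed by a frequency that the attacker selects.
  It is not enough to make one of these matrices easy to decode.
\end{remark}

\section{Design of the weight perturbation}\label{sec:design}
Let $\pi_1,\dots,\pi_n$ be nonzero rational numbers, let
$\alpha_1,\dots,\alpha_n$ be distinct rational numbers, and define
\begin{align}\label{eq:H}
  H=\big[\pi_i\alpha_i^{e}\big]_{0\le e<2k,\ 1\le i\le n}.
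\end{align}

\begin{definition}[Reed--Solomon pencil]
  A triple $(H,M_1,M_2)$, with $H$ as in \eqref{eq:H} and
  $M_1,M_2\in\rat^{n\times m}$, $m\ge1$, is a \emph{Reed--Solomon
    pencil} if $HM_1=HM_2=0$ and $s_1M_1+s_2M_2$ is injective.
\end{definition}

We need such pencils with a prescribed pattern of zeros. Let
$\kappa=n-2k\ge2$ and $q\le n$. Let
$\Gamma_1,\dots,\Gamma_q\subseteq\until{n}$ be the allowed supports of
$q$ columns, let $\Gamma(X)=\bigcup_{i\in X}\Gamma_i$, and assume that
\begin{align}\label{eq:expansion}
  |\Gamma(X)|\ge|X|+2k+1\quad\text{for all }X\subseteq\until{q}
  \text{ with }0<|X|<\kappa.
\end{align}
For a $(2k+1)$-connected graph, \eqref{eq:expansion} holds with $q=n$
and $\Gamma_i$ consisting of $i$ and the heads of the edges leaving
$i$. Indeed, either $\Gamma(X)=V$, or $\Gamma(X)\setminus X$ is a
vertex cut.

Let $\mathcal{Z}=\Ker(H)\subseteq\complex^n$, which has dimension
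$\kappa$, and let $\mathcal{Z}_i$ be the subspace of the vectors in
$\mathcal{Z}$ that are supported in $\Gamma_i$.

\begin{lemma}[Codewords with prescribed supports]\label{lem:supports}
  Assume \eqref{eq:expansion}, and draw $\alpha_1,\dots,\alpha_n$
  independently and uniformly from $\until{2^{n+2}n^2}$. With
  probability at least $3/4$ they are distinct and
  \begin{align}\label{eq:dim}
    \dim\sum_{i\in X}\mathcal{Z}_i\ge\min\{|X|+1,\kappa\}
    \quad\text{for all nonempty }X\subseteq\until{q}.
  \end{align}
\end{lemma}
\begin{proof}
  By Lagrange interpolation, $\mathcal{Z}$ consists of the vectors
  with entries
  $g(\alpha_l)/\big(\pi_l\prod_{i\ne l}(\alpha_l-\alpha_i)\big)$,
  where $g$ is a polynomial of degree less than $\kappa$. The subspace
  $\mathcal{Z}_i$ corresponds to the multiples of
  $p_i=\prod_{l\notin\Gamma_i}(\xi-\alpha_l)$. It suffices to consider
  sets $X$ with $|X|<\kappa$.

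  Regard the $\alpha_l$ as indeterminates. List the sets
  $\{\alpha_l:l\notin\Gamma_i\}$, $i\in X$, with one of them listed
  twice, and enlarge the $|X|+1$ sets to cardinality $\kappa-1$ with
  pairwise disjoint sets of new indeterminates. The hypothesis of
  Theorem~\ref{thm:gmmds} is clear for $|I|=1$. If $|I|\ge2$ and $I$
  involves the indices $X'\subseteq X$, then $|I|\le|X'|+1$, and the
  intersection has $n-|\Gamma(X')|\le\kappa-1-|X'|$ elements. We
  obtain $|X|+1$ independent polynomials of degree $\kappa-1$, each a
  multiple of some $p_i$ with $i\in X$.

  Rank does not change under field extension. Hence the coefficient
  matrix of the polynomials $\xi^ep_i$, $i\in X$, of degree less than
  $\kappa$ has a minor of order $|X|+1$ that is a nonzero polynomial
  in $\alpha$, of degree at most $n^2$. The product of these minors,
  one for each $X$, and of $\prod_{i<l}(\alpha_i-\alpha_l)$ has degree
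  at most $2^nn^2$. The Schwartz--Zippel lemma concludes the proof.
\end{proof}

Let $\mathcal{M}$ be the space of the complex $n\times q$ matrices
whose $i$-th column lies in $\mathcal{Z}_i$ for every $i$, and let
$\mathcal{M}_0=\{M\in\mathcal{M}:M\one=0\}$. For
$U\subseteq\until{q}$ with $0<|U|<\kappa$, let
$\Delta_U=\{M\in\mathcal{M}:\rank(MB_U)<|U|\}$.

\begin{lemma}[Rank deficient matrices]\label{lem:codim}
  Assume \eqref{eq:dim}. Then $\Delta_U$ has codimension at least two
  in $\mathcal{M}$. If $q=n$, then $\Delta_U\cap\mathcal{M}_0$ has
  codimension at least two in $\mathcal{M}_0$.
\end{lemma}
\begin{proof}
  All the sets below are constructible, and we bound their dimensions
  by counting along fibers. Let $\mu=\dim\mathcal{M}$.

  Consider the pairs $(M,[x])$ with $Mx=0$, where $[x]$ is a
  projective point with a given nonempty support $X\subseteq U$. The
  point ranges over a set of dimension $|X|-1$. For fixed $x$, the
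  linear map $M\mapsto Mx$ has image $\sum_{i\in X}\mathcal{Z}_i$,
  hence rank at least $|X|+1$. These pairs form a set of dimension at
  most $\mu-2$, and the union over $X$ gives $\dim\Delta_U\le\mu-2$.

  Let now $q=n$, and let $\Theta_e$ be the set of the matrices in
  $\mathcal{M}$ of rank $\kappa-e$. Consider the pairs $(M,[\phi])$,
  where $\phi$ is a nonzero linear functional on $\mathcal{Z}$ that
  annihilates all the columns of $M$. Fix the set $X$ of the indices
  $i$ such that $\phi$ vanishes on $\mathcal{Z}_i$. The subspace
  $\sum_{i\in X}\mathcal{Z}_i$ is proper, so by \eqref{eq:dim} its
  dimension is at least $|X|$. Thus $[\phi]$ ranges over a set of
  dimension at most $\kappa-1-|X|$. For fixed $\phi$, each of the
  other $n-|X|$ columns is subject to one nontrivial condition. The
  pairs therefore form a set of dimension at most
  $\mu+\kappa-1-n=\mu-2k-1$. For $e\ge1$ the fiber over a point of
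  $\Theta_e$ has dimension $e-1$, so that $\dim\Theta_e\le\mu-2k-e$.
  Together with the first part and $k\ge1$, this yields
  \begin{align*}
    \dim(\Delta_U\cap\Theta_e)\le\mu-2-e\quad\text{for all }e\ge0.
  \end{align*}

  Finally, consider the pairs $(M,x)$ with $M\in\Delta_U$,
  $x\in(\complex\setminus\{0\})^n$, and $Mx=0$. A matrix in $\Theta_e$
  has a kernel of dimension $2k+e$, so these pairs form a set of
  dimension at most $\mu-2+2k$. Both $\mathcal{M}$ and $\Delta_U$ are
  invariant under nonzero scalings of the columns. Hence
  $(M,x)\mapsto(M\operatorname{diag}(x),x)$ is an isomorphism from
  this set onto
  $(\Delta_U\cap\mathcal{M}_0)\times(\complex\setminus\{0\})^n$, and
  $\dim(\Delta_U\cap\mathcal{M}_0)\le\mu-\kappa-2$. Since
  $M\one\in\mathcal{Z}$ for all $M\in\mathcal{M}$, we have
  $\dim\mathcal{M}_0\ge\mu-\kappa$.
\end{proof}

\begin{theorem}[Construction of Reed--Solomon pencils]\label{thm:pencil}
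  Assume \eqref{eq:expansion}. Let $\pi$ be given, together with at
  most $n$ sets $U_j\subseteq\until{q}$ with $0<|U_j|<\kappa$. In
  expected polynomial time one can compute $\alpha$ and
  $M_1,M_2\in\rat^{n\times q}$, with $i$-th columns supported in
  $\Gamma_i$, such that $(H,M_1B_{U_j},M_2B_{U_j})$ is a Reed--Solomon
  pencil for every $j$. If $q=n$, one can also ensure
  $M_1\one=M_2\one=0$.
\end{theorem}
\begin{proof}
  Draw $\alpha$ as in Lemma~\ref{lem:supports}, and suppose that the
  conclusion of that lemma holds. Let $\mathcal{M}'=\mathcal{M}_0$ if
  $q=n$, and $\mathcal{M}'=\mathcal{M}$ otherwise. By
  Lemma~\ref{lem:codim}, for each point $[s]$ of the projective line,
  the pairs in $\mathcal{M}'\times\mathcal{M}'$ with
  $s_1M_1+s_2M_2\in\Delta_{U_j}$ form a set of codimension at least
  two. The union over $[s]$ has codimension at least one, so
  $M(s)B_{U_j}$ is injective for some pair.

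  Compute a rational basis of $\mathcal{M}'$. By
  Lemma~\ref{lem:kronecker}, for each $j$ some minor of the map
  $\ell\mapsto\ell M(s)B_{U_j}$, of order $|U_j|(|U_j|+1)\le n^2$, is
  a nonzero polynomial in the coordinates of $(M_1,M_2)$, and the
  pencil is injective wherever this minor is nonzero. Draw the
  coordinates from $\until{4n^3}$. With probability at least $3/4$ all
  the pencils are injective. Overall a trial succeeds with probability
  at least $1/2$. Distinctness of the $\alpha_i$ and injectivity are
  checked in polynomial time, and the trial is repeated until both
  hold.
\end{proof}

A code with $2k$ checks is what is needed to locate $k$ errors. The
remaining unit of connectivity raises the codimension in
Lemma~\ref{lem:codim} from one to two, and so allows a whole line of
matrices to keep full rank.

\section{Parity checks and location of misbehaving agents}
\label{sec:checks}
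We now study the system \eqref{eq:descriptor} for arbitrary
$E,F_0\in\rat^{n\times m}$ and
\begin{align}\label{eq:F}
  F=F_0+\theta_1M_1+\theta_2M_2,\qquad
  \theta_1=2^{-b},\quad\theta_2=2^{-b^2},\qquad T=2(k+1)m,
\end{align}
where $(H,M_1,M_2)$ is a Reed--Solomon pencil and $b$ is a positive
integer. Let $\lambda$ be the size of $(E,F_0,H,M_1,M_2)$. It is
essential that $\lambda$ does not depend on $b$.

Introduce the matrix of linear forms
\begin{align*}
  P=zE-s_0F_0-s_1M_1-s_2M_2 .
\end{align*}
A matrix $v$ of forms in $(z,s_0,s_1,s_2)$ will be evaluated in two
ways:
\begin{align*}
  \bar v(z)=v(z,1,\theta_1,\theta_2),\qquad
  v^\circ(s_1,s_2)=v(0,0,s_1,s_2).
\end{align*}
The first gives the actual system, since $\bar P=zE-F$. The second
gives the code, since $P^\circ=-M(s)$.

\begin{definition}[Parity check]
  Let $D=m^2$. A \emph{parity check} is a row vector $v$ of $n$
  rational forms of degree $D$ in $(z,s_0,s_1,s_2)$, of degree at most
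  $m$ in $z$, such that $vP=0$. The space of the parity checks with
  $vB_S=0$ is $\mathcal{P}_S$. The \emph{residual} of $v$ is
  $r_v=-\bar v(\sigma)d$.
\end{definition}

A parity check has at most $\nu=n(m+1)(D+1)^2$ coefficients. Its
residual can be computed by the observer, and by
\eqref{eq:descriptor} it satisfies
\begin{align}\label{eq:residual}
  r_v(t)=\big(\bar v(\sigma)(u+\omega)\big)(t),\qquad 0\le t<T-m.
\end{align}

Let $\mathcal{R}$ be the rational row space of $H$. Its elements are
the vectors $h(f)=[\pi_1f(\alpha_1)\ \cdots\ \pi_nf(\alpha_n)]$, where
$f\in\rat[\xi]$ has degree less than $2k$. For $|S|\le k$, let
$\mathcal{R}_S=\{h\in\mathcal{R}:hB_S=0\}$. Lagrange interpolation
gives a matrix $J_S$ of size $\poly(\lambda)$, with rows in
$\mathcal{R}$, such that $J_SB_S=I$. With $L_a$ as in \eqref{eq:L},
let $L_{a,S}=L_a(I-B_SJ_S)$. Since $J_SM(s)=0$, we have
\begin{align}\label{eq:LS}
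  L_{a,S}B_S=0,\qquad(-L_{a,S}P)^\circ=s_a^mI .
\end{align}

The first lemma says that the checks of the code extend to small
parity checks of the system.

\begin{lemma}[Extension of checks]\label{lem:lift}
  There is an absolute constant $c_1$ with the following property. If
  $|K|\le k$, $h\in\mathcal{R}_K$, and $a\in\{1,2\}$, then $s_a^Dh$ is
  a rational combination of vectors $v^\circ$, where
  $v\in\mathcal{P}_K$ has integer coefficients and
  $\|v\|_1\le R_0:=2^{\lambda^{c_1}}$.
\end{lemma}
\begin{proof}
  It suffices to consider the vectors
  $h=h\big(\xi^e\prod_{i\in K}(\xi-\alpha_i)\big)$, $0\le e<2k-|K|$,
  which span $\mathcal{R}_K$. Let $\Phi=-L_{a,K}P$. Its entries are
  forms of degree $m$, of degree at most one in $z$. Define
  \begin{align*}
    v=\det(\Phi)\,h+hP\adj(\Phi)L_{a,K}.
  \end{align*}
  The two terms have degree $m^2=1+m(m-1)+(m-1)$, and degree at most
  $m$ in $z$. We have $vP=\det(\Phi)hP-hP\adj(\Phi)\Phi=0$, and
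  $vB_K=0$ by \eqref{eq:LS}. Since $hP^\circ=0$ and
  $\Phi^\circ=s_a^mI$, we also have $v^\circ=s_a^Dh$. The vector $v$
  has size $\poly(\lambda)$, and this remains true after its
  denominators are cleared.
\end{proof}

For a subspace $\mathcal{W}\subseteq\mathcal{R}$, call a polynomial
$g\in\rat[\xi]$ of degree at most $k$ a \emph{locator} if
$h(\xi^eg)\in\mathcal{W}$ for $0\le e<k$. Let $\Loc(\mathcal{W})$ be
the set of the indices $i$ such that every locator vanishes at
$\alpha_i$. The locators form a vector space, so $\Loc(\mathcal{W})$
is found by linear algebra.

\begin{lemma}[Error location]\label{lem:locate}
  Let $S\subseteq K$, $|K|\le k$, and
  $\mathcal{R}_K\subseteq\mathcal{W}\subseteq\mathcal{R}_S$. Then
  $S\subseteq\Loc(\mathcal{W})\subseteq K$. Moreover, if
  $\Loc(\mathcal{W})=S$, then $\mathcal{W}=\mathcal{R}_S$.
\end{lemma}
\begin{proof}
  A linear functional on $\mathcal{R}$ that vanishes on
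  $\mathcal{R}_K$ is a combination of the coordinates in $K$. Hence
  $\mathcal{W}=\{h\in\mathcal{R}:hx=0\text{ for all }x\in\mathcal{X}\}$
  for a space $\mathcal{X}$ of vectors supported in $K$. Let
  $S^*\subseteq K$ be the union of their supports. A polynomial $g$ of
  degree at most $k$ is a locator if and only if
  \begin{align*}
    \sum_{i\in K}\alpha_i^e\,\pi_ig(\alpha_i)x_i=0
    \quad\text{for all }0\le e<k\text{ and }x\in\mathcal{X}.
  \end{align*}
  The Vandermonde matrix of this system has full column rank, so the
  condition holds if and only if $g(\alpha_i)=0$ for all $i\in S^*$.
  In particular $\prod_{i\in S^*}(\xi-\alpha_i)$ is a locator, and
  $\Loc(\mathcal{W})=S^*$. Every locator satisfies
  $h(g)\in\mathcal{R}_S$, so $S\subseteq S^*$. The last claim follows
  from $\mathcal{R}_{S^*}\subseteq\mathcal{W}$.
\end{proof}

The third lemma explains the choice of $\theta_1$ and $\theta_2$. It
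turns information on the line $z=s_0=0$ into information on the actual
system, at all frequencies at once.

\begin{lemma}[Inversion]\label{lem:invert}
  There is an absolute constant $c_2$ with the following property. Let
  $\Phi_1,\Phi_2$ be $p\times p$ matrices of rational forms of degree
  $e$, of degree at most $\tau$ in $z$, with
  $\Phi_a^\circ=s_a^eI$. Let $\Lambda$ be their total size. If
  $b\ge\Lambda^{c_2}$, then there are matrices
  $Y_1,Y_2\in\rat[z]^{p\times p}$ of degree at most $(2p-1)\tau$,
  computable in time $\poly(b)$, such that
  \begin{align*}
    Y_1\bar\Phi_1+Y_2\bar\Phi_2=I .
  \end{align*}
\end{lemma}
\begin{proof}
  A common factor $g$ of the forms $\det\Phi_1$ and $\det\Phi_2$ is a
  form, and $g^\circ$ divides both $s_1^{pe}$ and $s_2^{pe}$. Thus
  $g^\circ$ is a nonzero constant, and since $g$ is homogeneous it has
  degree zero. It follows that the polynomials
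  $f_a=\det\Phi_a(z,1,s_1,s_2)$ are nonzero and coprime, because the
  homogenization of a common factor would divide both forms. By
  Gauss's lemma they are coprime in $\rat(s_1,s_2)[z]$.

  Let $\varrho(s_1,s_2)\ne0$ be their resultant with respect to $z$,
  or let $\varrho=f_a$ if some $f_a$ does not involve $z$. Then
  \begin{align*}
    g_1f_1+g_2f_2=\varrho
  \end{align*}
  for polynomials $g_a\in\rat[z,s_1,s_2]$ of degree at most $p\tau$ in
  $z$. Scale this identity so that $\varrho$ has integer coefficients.
  All its terms are computable in time $\poly(\Lambda)$. For a
  suitable $c_2$, the degree of $\varrho$ is therefore less than $b$,
  and its coefficients are less than $2^b$ in absolute value.

  Distinct monomials of $\varrho$ remain distinct in
  $\varrho(\xi,\xi^b)$, which is thus a nonzero integer polynomial
  with the same nonzero coefficients. If $2^{-b}$ were a root, then
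  $2^b$ would divide the leading coefficient, which is impossible.
  Hence $\varrho(\theta_1,\theta_2)\ne0$, and we can take
  $Y_a=g_a(z,\theta_1,\theta_2)\adj(\bar\Phi_a)/
  \varrho(\theta_1,\theta_2)$.
\end{proof}

As a first application, let $|S|\le k$ and $\Phi_a=-L_{a,S}P$. These
matrices have size $\poly(\lambda)$ and satisfy the hypotheses with
$p=m$ and $\tau=1$. If $b$ exceeds a fixed power of $\lambda$, then
the matrix $O_S=-Y_1\bar L_{1,S}-Y_2\bar L_{2,S}$ is computable in
time $\poly(b)$ and satisfies
\begin{align}\label{eq:observer}
  O_S(z)(zE-F)=I,\qquad O_S(z)B_S=0,\qquad\deg O_S\le2m-1 .
\end{align}
In other words, $O_S$ is a dead-beat observer that is insensitive to
the inputs of $S$.

\section{A polynomial-time identification algorithm}
\label{sec:algorithm}
Let $R=(T+1)R_0$. For $\delta>0$, identify a parity check with its
vector of coefficients and consider the lattice
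\begin{align*}
  \mathcal{L}_S=\Big\{\big(v,\ r_v(0)/\delta,\ \dots,\
  r_v(T-m-1)/\delta\big):\ v\in\mathcal{P}_S
  \text{ with integer coefficients}\Big\}.
\end{align*}
If $\delta=0$, replace $\delta$ in this definition by
$(2^{\nu+1}RQ)^{-1}$, where $Q$ is $2^{b^2D}$ times a common
denominator of $d(0),\dots,d(T-1)$. The residual of an integer parity
check is then an integer multiple of $1/Q$. Our procedure is
Algorithm~\ref{alg}.

\begin{algorithm}[t]
  \SetKwInOut{Input}{Input}
  \Input{$E$, $F_0$, $(H,M_1,M_2)$, $b$; the noise bound $\delta$;
    $d(0),\dots,d(T-1)$;}
  \BlankLine
  Set $S':=\emptyset$\;
  \Repeat{$S'=S$}{
    Set $S:=S'$\;
    Apply Lemma~\ref{lem:lll} to $\mathcal{L}_S$ and $R$, and let
    $v_1,\dots,v_\rho$ be the resulting parity checks\;
    Compute $\mathcal{W}:=\big\{h\in\mathcal{R}:\ s_1^Dh,\ s_2^Dh\in
    \operatorname{span}_{\rat}\{v_1^\circ,\dots,v_\rho^\circ\}\big\}$\;
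    Set $S':=\Loc(\mathcal{W})$\;
  }
  \Return $S$ and $\hat\chi:=(O_S(\sigma)d)(0)$\;
  \caption{\textit{Algebraic Identification}}
  \label{alg}
\end{algorithm}

\begin{theorem}[Algebraic identification]\label{thm:decoder}
  There is an absolute constant $c_0$ with the following property. Let
  $(H,M_1,M_2)$ be a Reed--Solomon pencil, let $b\ge\lambda^{c_0}$,
  let $F$ and $T$ be as in \eqref{eq:F}, and let
  $\gamma_0=2^{b^{c_0}}$. Consider a real trajectory of
  \eqref{eq:descriptor} with $d$ rational,
  $\|\omega(t)\|_\infty\le\delta$, and $u$ supported in a set $K$ with
  $|K|\le k$. Then Algorithm~\ref{alg} runs in time polynomial in $b$
  and the size of $(d,\delta)$, and its output satisfies
  \begin{enumerate}
  \item $S\subseteq K$;
  \item $|u_i(t)|\le\gamma_0\delta$ for all $i\notin S$ and
    $0\le t<2m$; and
  \item $\|\hat\chi-\chi(0)\|_\infty\le\gamma_0\delta$.
  \end{enumerate}
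\end{theorem}
\begin{proof}
  \textit{Claim (i).} Suppose that $S\subseteq K$ in some iteration,
  as is true in the first one. By Lemma~\ref{lem:lll}, the checks
  computed in this iteration have integer coefficients and satisfy
  \begin{align}\label{eq:accepted}
    \|v_l\|_1\le\nu2^\nu R,\qquad
    |r_{v_l}(t)|\le2^\nu R\delta\quad\text{for }0\le t<T-m .
  \end{align}
  This includes the case $\delta=0$, in which $r_{v_l}(t)$ is a
  multiple of $1/Q$ of absolute value at most $1/(2Q)$, and so is
  zero. By \eqref{eq:accepted}, the checks $v_l$ have size
  $\poly(\lambda)$, whatever the values of $b$, $\delta$, and $d$.

  Let $v\in\mathcal{P}_K\subseteq\mathcal{P}_S$ be an integer check
  with $\|v\|_1\le R_0$. Since $vB_K=0$ and $0<\theta_a<1$, equation
  \eqref{eq:residual} gives $|r_v(t)|\le R_0\delta$. The corresponding
  vector of $\mathcal{L}_S$ has norm at most $R$, so $v$ lies in the
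  span of $v_1,\dots,v_\rho$. Lemma~\ref{lem:lift} now gives
  $\mathcal{R}_K\subseteq\mathcal{W}$. We also have
  $\mathcal{W}\subseteq\mathcal{R}_S$, because $v_lB_S=0$ for all $l$.
  By Lemma~\ref{lem:locate}, $S\subseteq S'\subseteq K$. By induction,
  the algorithm stops after at most $k+1$ iterations, with
  $S\subseteq K$.

  \textit{Claim (ii).} Let $K'=K\setminus S$, which we may assume to
  be nonempty. In the last iteration $\mathcal{W}=\mathcal{R}_S$, by
  Lemma~\ref{lem:locate}. For $i\in K'$, the row $h_i$ of $J_K$
  associated with $i$ vanishes on $S$, so it belongs to $\mathcal{W}$.
  Hence, for $a=1,2$, the linear system
  \begin{align*}
    \sum_{l=1}^{\rho}\beta_lv_l^\circ=s_a^Dh_i
  \end{align*}
  is consistent. Its data have size $\poly(\lambda)$, so it has a
  solution $\beta$ of size $\poly(\lambda)$. Let $\Psi_a$ be the
  matrix whose rows are the resulting checks $\sum_l\beta_lv_l$, one
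  for each $i\in K'$, and let $\Phi_a=\Psi_aB_{K'}$. Then
  $\Psi_aB_S=0$, $\Phi_a^\circ=s_a^DI$, and both matrices have size
  $\poly(\lambda)$. By \eqref{eq:residual},
  \begin{align*}
    \bar\Phi_a(\sigma)u_{K'}=\bar\Psi_a(\sigma)u
    =-\bar\Psi_a(\sigma)d-\bar\Psi_a(\sigma)\omega .
  \end{align*}
  The entries of $-\bar\Psi_a(\sigma)d$ are the combinations
  $\sum_l\beta_lr_{v_l}$. From \eqref{eq:accepted} we obtain
  \begin{align}\label{eq:small}
    \big\|(\bar\Phi_a(\sigma)u_{K'})(t)\big\|_\infty
    \le2^{\poly(\lambda)}\delta,\qquad0\le t<T-m .
  \end{align}

  The bound on the size of $\Phi_a$ does not involve $b$. Hence, if
  $c_0$ is large enough, Lemma~\ref{lem:invert} applies with
  $p=|K'|\le k$ and $\tau=m$. It gives matrices $Y_a$ of size
  $\poly(b)$ and degree at most $(2k-1)m$ such that
  \begin{align*}
    u_{K'}=Y_1(\sigma)\bar\Phi_1(\sigma)u_{K'}
    +Y_2(\sigma)\bar\Phi_2(\sigma)u_{K'} .
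  \end{align*}
  For $t<2m$, the right-hand side involves \eqref{eq:small} only at
  times less than $2m+(2k-1)m=T-m$. Therefore
  $\|u_{K'}(t)\|_\infty\le2^{\poly(b)}\delta$ for $0\le t<2m$.

  \textit{Claim (iii).} By \eqref{eq:descriptor} and
  \eqref{eq:observer},
  \begin{align*}
    \chi(0)-\hat\chi=\big(O_S(\sigma)(B_{K'}u_{K'}+\omega)\big)(0).
  \end{align*}
  The matrix $O_S$ has size $\poly(b)$ and degree less than $2m$, so
  the error is at most $2^{\poly(b)}\delta$. None of the exponents
  hidden in $\poly$ depends on $c_0$, and we take $c_0$ large enough
  for all the requirements above.

  \textit{Running time.} The space $\mathcal{P}_S$ is the kernel of a
  rational matrix of size $\poly(\lambda)$. A basis of its integer
  points, and from it a basis of $\mathcal{L}_S$, is computed in
  polynomial time. Each of the at most $k+1$ iterations then consists
  of one lattice reduction and of linear algebra on data of size
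  $\poly(\lambda)$. The observer $O_S$ is computed once.
\end{proof}

Our main result follows by applying the algorithm at every agent of a
suitably perturbed network.

\begin{theorem}[Polynomial-time identification at connectivity $2k+1$]
  \label{thm:main}
  Let $k\ge1$, let $A_0$ be a rational $n\times n$ consensus matrix
  with a $(2k+1)$-connected graph, and let $\varepsilon>0$ be
  rational. A randomized algorithm, which is always correct and runs
  in expected time polynomial in the size of $(A_0,\varepsilon)$,
  computes a rational consensus matrix $A$, an integer $\gamma$, and
  design data for the agents, all of polynomial size, such that:
  \begin{enumerate}
  \item $\|A-A_0\|_\infty\le\varepsilon$, and $A$ has the same graph
    and the same vector $\pi$ as $A_0$;
  \item in the network \eqref{eq:network}, every agent that knows the
    design data identifies $k$ agents with delay $T=2(k+1)(n-2k-1)$
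    and gain $\gamma$; and
  \item the identification is deterministic, and takes time polynomial
    in the size of $A_0$, $\varepsilon$, $\delta$, and the
    measurements.
  \end{enumerate}
  None of these polynomial bounds depends on $k$.
\end{theorem}
\begin{proof}
  The vector $\pi$ of $A_0$ is rational and is computed by linear
  algebra. Let $A_1=(1-\varepsilon')A_0+\varepsilon'I$, with
  $\varepsilon'=\min\{\varepsilon,1\}/4$. This matrix has a positive
  diagonal, has the same graph and the same $\pi$ as $A_0$, and is
  within $\varepsilon/2$ of $A_0$. Apply Theorem~\ref{thm:pencil} with
  $q=n$, this $\pi$, the supports $\Gamma_i$ of the columns of $A_1$,
  and the sets $U_j=V\setminus N_j$. Define
  \begin{align*}
    A=A_1+2^{-b}M_1+2^{-b^2}M_2 .
  \end{align*}
  Here $b$ is the least integer with the following two properties.
  First, $b\ge\lambda_j^{c_0}$ for all $j$, where $\lambda_j$ is the
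  size of $(B_{U_j},A_1B_{U_j},H,M_1B_{U_j},M_2B_{U_j})$. Second,
  $2^{-b}(\|M_1\|_\infty+\|M_2\|_\infty)$ is less than $\varepsilon/2$
  and less than every positive entry of $A_1$. The value of $b$ is
  polynomial in the size of $(A_0,\varepsilon)$. The design data are
  $(A_1,H,M_1,M_2,b)$.

  The matrices $A$ and $A_1$ have their positive entries in the same
  positions and are zero elsewhere. We have $A\one=\one$ because
  $M_a\one=0$, and $\pi A=\pi$ because $\pi$ is the first row of $H$.
  This proves (i). Agent $j$ forms the signal $d$ in
  \eqref{eq:reduction}, and runs Algorithm~\ref{alg} with
  $F_0=A_1B_{U_j}$, the pencil $(H,M_1B_{U_j},M_2B_{U_j})$, and the
  noise bound $3\delta$. It returns $S$ and
  $\hat x=B_{U_j}\hat\chi+B_{N_j}y_j(0)$. Statements (ii) and (iii)
  follow from Theorem~\ref{thm:decoder}, with $\gamma=3\gamma_0$.
\end{proof}

\begin{remark}[Exact agreement in finite precision]
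  Suppose that the initial values are integers, and that the only
  noise comes from rounding to $\lceil\log_2\gamma\rceil+2$ fractional
  bits. Then $\gamma\delta\le1/4$, and each well-behaving agent
  obtains $x(0)$ by rounding $\hat x$. After $T$ steps all
  well-behaving agents know the nominal consensus value $\pi x(0)$
  exactly; this is the average if $A_0$ is doubly stochastic. The
  misbehaving agents influence it only through their own initial
  values.
\end{remark}

The gain in Theorem~\ref{thm:main} is exponential in a polynomial. We
make no claim that it is close to the best possible. However, an
exponential gain cannot be avoided in general, even by exhaustive
search.

\begin{lemma}[Lower bound on the gain]\label{lem:gain}
  Let $A$ be a consensus matrix whose diagonal entries are at least a
  rational $\beta\in(0,1)$. Suppose that all directed paths from some
  agent $i$ to the agents measured by $j$ have length at least
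  $\ell$. Then any procedure satisfying Definition~\ref{def:id} at
  $j$, with any delay, has
  $\gamma\ge2\beta\big(\frac{1+\beta}{1-\beta}\big)^{\ell}$.
\end{lemma}
\begin{proof}
  The input $u(t)=(-1)^te_i$ admits the trajectory
  $x(t)=-(-1)^t(I+A)^{-1}e_i$. Since $\|A-\beta I\|_\infty=1-\beta$,
  \begin{align*}
    (I+A)^{-1}=\sum_{e\ge0}\frac{(-1)^e(A-\beta I)^e}{(1+\beta)^{e+1}} .
  \end{align*}
  The terms with $e<\ell$ do not contribute to $C_jx(t)$, so
  $\|C_jx(t)\|_\infty\le\delta:=\frac{1}{2\beta}
  \big(\frac{1-\beta}{1+\beta}\big)^\ell$. Noise of this size can make
  all measurements zero. Zero measurements also occur with
  $K=\emptyset$, so the procedure must return $S=\emptyset$. Then
  \eqref{eq:guarantee} gives $1=|u_i(0)|\le\gamma\delta$.
\end{proof}

For instance, take a ring in which each agent listens to the $k+1$
nearest agents on each side. This graph is $(2k+2)$-connected, and for
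fixed $k$ the length $\ell$ grows linearly with $n$. If the
self-weights are at least $1/2$, then every procedure has
$\gamma\ge3^\ell$.

\section{State and output attacks on structured systems}
\label{sec:structured}
Theorem~\ref{thm:decoder} does not rely on stochasticity. Consider a
system with $m$ states and $n-m$ outputs,
\begin{align}\label{eq:cps}
  x(t+1)=Ax(t)+u^x(t)+w(t),\qquad y(t)=Cx(t)+u^y(t)+\eta(t).
\end{align}
As in \cite{PDB}, any state or output equation may be attacked: the
signal $u=(u^x,u^y)$ is supported in an unknown set $K$ of at most $k$
of its $n$ components. Let $[A]$ and $[C]$ be structure matrices,
whose entries are either fixed zeros or free parameters. Let
$\Gamma_i$ be the set of the free positions in the $i$-th column of
$\left[\begin{smallmatrix}[A]\\ [C]\end{smallmatrix}\right]$.
Conditions on the graph for the absence of stealthy attacks are known
\cite{SH,PBB,WLS}. The new part of the next theorem is that the same
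type of condition yields a polynomial-time algorithm.

\begin{theorem}[Identification in structured systems]
  \label{thm:structured}
  Let $k\ge1$, and let the diagonal entries of $[A]$ be free.
  \begin{enumerate}
  \item If $|\Gamma(X)|\le|X|+2k$ for some nonempty
    $X\subseteq\until{m}$, then for no realization does the noiseless
    output of \eqref{eq:cps} determine $x(0)$ under all attacks on at
    most $k$ components.
  \item Otherwise, from any rational realization and any rational
    $\varepsilon>0$, one can compute in expected polynomial time a
    rational realization within distance $\varepsilon$, together with
    design data and a gain $\gamma$ of polynomial size. For this
    realization, a deterministic polynomial-time algorithm achieves
    \eqref{eq:guarantee} from the design data, the noise bound, and
    the first $2(k+1)m$ outputs.
  \end{enumerate}
\end{theorem}
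\begin{proof}
  \textit{Case (i).} Let $x(t)$ be supported in $X$, with
  $x_X(t+1)=B_X^\transpose AB_Xx_X(t)$ and $x(0)\ne0$. This is a
  noiseless trajectory of \eqref{eq:cps} with $y=0$, for an input
  supported in $\Gamma(X)\setminus X$. Since $X\subseteq\Gamma(X)$,
  this set has at most $2k$ elements. Write the input as $u'-u''$,
  where each term is supported in at most $k$ components. The pairs
  $(x(0),u')$ and $(0,u'')$ produce the same output.

  \textit{Case (ii).} Condition \eqref{eq:expansion} holds with $q=m$,
  and the choice $X=\until{m}$ shows that $m<\kappa$. Apply
  Theorem~\ref{thm:pencil} with $\pi=\one^\transpose$ and the single
  set $U=\until{m}$. The system \eqref{eq:cps} has the form
  \eqref{eq:descriptor}, with $\chi=x$ and
  \begin{align*}
    E=\begin{bmatrix}I\\0\end{bmatrix},\quad
    F=\begin{bmatrix}A\\C\end{bmatrix},\quad
    d=\begin{bmatrix}0\\-y\end{bmatrix},\quad
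    \omega=\begin{bmatrix}w\\\eta\end{bmatrix}.
  \end{align*}
  Let $F_0$ be the given realization, and define $F$ by \eqref{eq:F},
  with the least $b\ge\lambda^{c_0}$ such that
  $2^{-b}(\|M_1\|_\infty+\|M_2\|_\infty)\le\varepsilon$. The matrix
  $F$ respects the fixed zeros, and Theorem~\ref{thm:decoder} applies.
\end{proof}

\section{An example}\label{sec:example}
We illustrate the construction of Section~\ref{sec:design} for $k=1$
and $n=5$. Let agent $j$ listen to $j-1$, $j-2$, and $j-3$, modulo
$5$. The graph is $3$-connected, and $U_j=\{j,j+1\}$. Let all nominal
weights, including the self-weights, be $1/4$, so that $\pi$ is
uniform. Take $\alpha_i=i$ and $M(s)=ZG(s)$, where
\begin{align*}
  Z=\begin{bmatrix}
    1&0&0\\-2&1&0\\1&-2&1\\0&1&-2\\0&0&1
  \end{bmatrix},\quad
  G(s)=\begin{bmatrix}
    -2s_1-2s_2&0&s_1&2s_2&s_1\\
    -s_1&-3s_2&2s_1&s_2-s_1&2s_2\\
    0&2s_1-2s_2&s_2&-2s_1&s_2
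  \end{bmatrix}.
\end{align*}
The columns of $Z$ are second differences, so $HM(s)=0$. The rows of
$G(s)$ sum to zero, and the entries $(j,j+1)$ of $M(s)$, which
correspond to the missing edges, vanish. The columns $j,j+1$ of $G(s)$
have the following minors:
\begin{align*}
  \begin{array}{c|c|c}
    j&\text{rows }1,2&\text{rows }2,3\\\hline
    1&6s_2(s_1+s_2)&-2s_1(s_1-s_2)\\
    2&3s_1s_2&-4s_1^2+4s_1s_2-3s_2^2\\
    3&-s_1(s_1+3s_2)&-4s_1^2+s_1s_2-s_2^2\\
    4&s_1^2-s_1s_2+4s_2^2&s_2(3s_1+s_2)\\
    5&-s_1^2+4s_1s_2+4s_2^2&s_1s_2
  \end{array}
\end{align*}
The two forms in each row are coprime. Hence $M(s)B_{U_j}$ is
injective for every $j$, and one perturbation serves all five
observers.

\section{Conclusion}\label{sec:conclusion}
On every $(2k+1)$-connected graph, a dense set of consensus matrices
allows each agent that knows the model to identify $k$ malicious
agents, and to recover the state, in polynomial time. Once the weights
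may be adjusted by an arbitrarily small amount, efficient
identification thus needs no more connectivity than identification by
exhaustive search. The same holds for state and output attacks on
structured systems with free diagonal.

Three questions remain open. The first is whether a perturbation of
moderate size can achieve polynomial time with a gain close to that of
exhaustive search. The second is whether the perturbation can be made
symmetric on undirected graphs. The third is whether the delay can be
reduced from $O(kn)$ to the $O(n)$ steps that suffice when computation
is unlimited \cite{SH}.

\end{document}
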